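# RESCALED PROXIMAL METHODS AND CYCLIC MONOTONICITY OF FINITE ORDER

Claude

*Autonomous unpublished manuscript*

**Abstract.** The partial rescaled proximal method of Silva and Humes allows a componentwise relative error and arbitrary coordinatewise stepsizes bounded away from zero. In this generality it is known to work for convex minimization, that is, for operators that are cyclically monotone of every order. We ask whether a finite order is enough. For affine variational inequalities on standard-form polyhedra in $\mathbb R^n$ it is. There is a least order $N(n)$, independent of the data, that forces all limit points to be solutions, and it is doubly exponential: $\log_2\log_2N(n)=n+O(\log n)$. The same estimate holds for the order that ensures convergence of the Gauss–Seidel method on positive definite systems, under every ordering that uses each index infinitely often. For nonlinear operators and $n\ge4$ no finite order is enough, even if the operator is smooth and strongly monotone.

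**Keywords.** Interior proximal methods, variational inequalities, cyclic monotonicity, Gauss–Seidel method.

**Mathematics Subject Classification.** 90C33, 47H05, 65F10.

## 1. Introduction

The classical proximal point method converges for every maximal monotone operator with a zero [12]. Its interior variants keep the iterates positive by means of a separable distance. The rescaled method of Silva, Eckstein and Humes [15] also gives each coordinate its own stepsize. Silva and Humes [16] adapted it to linear constraints, leaving the multipliers unregularized. Their partial rescaled proximal method (PRPM) is very permissive. The stepsizes need only be bounded away from zero, and each coordinate of the error may be as large as the same coordinate of the regularization term.

The price is a technical assumption on the computed sequence, which is known to hold for convex minimization [15, 16]. For other monotone operators, the available results impose a stepsize rule [15], restrict the distances [3, 14], or control the variation of the metric [9].

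Monotone operators and subdifferentials are the two ends of a scale. The former are cyclically monotone of order two, and the latter are cyclically monotone of all orders [11, Section 24]. The proof in [16] uses all orders at once, since it sums the subgradient inequality along the whole sequence. Our aim is to find out how much of this scale the method needs. We are not aware of earlier work on this question.

The answer comes in three steps. First, we construct a substitute for the missing objective function. Second, we use it to prove that, for affine operators on $\mathbb R^n$, order
$$\nu_n\overset{\rm def}=\Big\lceil 2^{\,400\,n^{3/2}\,2^n}\Big\rceil$$
is enough, whatever the constraints, the distances and the conditioning of the matrix. Finally, for $n\ge4$, we exhibit periodic sequences that avoid the solution. They occur for an affine operator of order $2^{2^{n-4}}$, and for smooth nonlinear operators of any finite order. The affine results also extend Ostrowski's theorem on relaxation in arbitrary order [8] from symmetric matrices to nearly symmetric ones, and show how far this extension can go.

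The closest tools come from the study of products of orthogonal projections. Kirchheim, Kopecká and Müller [5, 6] bound the displacement of an orbit in terms of its squared steps, using auxiliary functions whose gradients are tangent to the given subspaces. We borrow this idea, but the quantity we must bound is a signed area, and our steps are not orthogonal projections. The explicit constant comes from an averaging argument modeled on Seidel's backwards analysis [13]. The affine example follows Paszkiewicz [10] and Kopecká and Müller [7] in turning a vector through many small angles with simulated projections. We generate the directions by Fourier–Motzkin elimination.

We write $\langle\cdot,\cdot\rangle$ for the usual inner product and $A'$ for the transpose of $A$. A square matrix $M$ has symmetric part $S$ and skew part $K$. It is *positive definite* if $S$ is. If $S$ is positive semidefinite, $\|x\|_S=\langle Sx,x\rangle^{1/2}$. For a sequence $\{x^k\}$ we put $\Delta^k=x^k-x^{k-1}$, and $\to_{\mathcal K}$ denotes convergence along an infinite index set $\mathcal K$. We assume throughout that $n\ge2$.

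## 2. Preliminaries

Let $F:\mathbb R^n\to\mathbb R^n$ be continuous and monotone, and let $\mathcal F=\{x\ge0\mid Ax=b\}$. We consider the problem
$$\text{find }x\in\mathcal F\text{ such that }\langle F(x),z-x\rangle\ge0\quad\forall z\in\mathcal F.\tag{1}$$
Without equality constraints, this is a complementarity problem. The distances are those of [16, Definition 3.1], specialized to the orthant.

**Definition 2.1.** *A function $d_i:\mathbb R\times(0,\infty)\to(-\infty,\infty]$ is a* rescaled distance *if:*

*(a) each $d_i(\cdot,z)$ is closed, strictly convex and essentially smooth, is minimized at $z$, and has a domain with interior $(0,\infty)$;*

*(b) its derivative $d_i'$ in the first variable is continuous at each point $(z,z)$ with $z>0$;*

*(c) there are $L_0,\epsilon_0>0$ such that $|d_i'(x,z)|\le L_0(x-z)$ whenever $0<z\le x<\epsilon_0$.*

The method is [16, (9)–(10)], with $F$ in place of the subdifferential.

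**Partial Rescaled Proximal Method (PRPM)**

1. **Initialization:** *Choose rescaled distances $d_1,\dots,d_n$, a scalar $\underline\alpha>0$ and a point $x^0>0$.*
2. **Iteration:** *For $k=1,2,\dots$, choose stepsizes $\alpha_i^k\ge\underline\alpha$. Find $x^k>0$ and $y^k$ such that $Ax^k=b$ and $\gamma^k\overset{\rm def}=F(x^k)-A'y^k$ satisfies*
$$\Big|\gamma^k_i+\frac{d_i'(x_i^k,x_i^{k-1})}{\alpha_i^k}\Big|\le\frac{|d_i'(x_i^k,x_i^{k-1})|}{\alpha_i^k},\qquad i=1,\dots,n.\tag{2}$$

A step is *exact* if the left side of (2) vanishes for all $i$. Our convergence results apply to any sequence that satisfies these conditions. Since $d_i'(x,z)$ has the sign of $x-z$, criterion (2) implies
$$\gamma_i^k\Delta_i^k\le0,\qquad|\gamma_i^k|\le2\,|d_i'(x_i^k,x_i^{k-1})|/\underline\alpha.\tag{3}$$

The technical condition mentioned above is [16, Assumption 3.2]:

**Assumption 2.2.** *If $x^k\to_{\mathcal K}\bar x$, then for each $i$ either $\gamma_i^k\to_{\mathcal K}0$, or $x_i^{k-1}\to\bar x_i$ along an infinite subset of $\mathcal K$.*

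The next lemma is essentially in [15, 16]. We include the proof because we do not assume that $\{y^k\}$ has limit points.

**Lemma 2.3.** *If a PRPM sequence has $\gamma_i^k\Delta_i^k\to0$ for all $i$, then Assumption 2.2 holds and every limit point of $\{x^k\}$ solves (1).*

*Proof.* Let $x^k\to_{\mathcal K}\bar x$. If $|\gamma_i^k|\ge\epsilon>0$ on an infinite subset of $\mathcal K$, then $x_i^{k-1}\to\bar x_i$ on that subset. This is Assumption 2.2.

If $\bar x_i>0$, such a subset would contradict (3) and Definition 2.1(b), so $\gamma_i^k\to_{\mathcal K}0$. If $\bar x_i=0$ and $\gamma_i^k\le-\epsilon$ on such a subset, then $x_i^{k-1}\le x_i^k$ there, which contradicts (3) and Definition 2.1(c). So $\liminf_{\mathcal K}\gamma_i^k\ge0$ in this case.

For $z\in\mathcal F$ we have $\langle F(x^k),z-x^k\rangle=\langle\gamma^k,z-x^k\rangle$. Taking $z=x^1>0$ shows that $\{\gamma^k\}_{\mathcal K}$ is bounded. Any limit point $\bar\gamma$ of it has $\bar\gamma\ge0$ and $\langle\bar\gamma,\bar x\rangle=0$. Hence $\langle F(\bar x),z-\bar x\rangle=\langle\bar\gamma,z\rangle\ge0$. □

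**Definition 2.4.** *The operator $F$ is* $N$-cyclically monotone *if $\sum_{k=1}^N\langle F(z^k),z^k-z^{k-1}\rangle\ge0$ whenever $z^N=z^0$. A matrix $M$ is* $a$-angle-bounded *if $S$ is positive semidefinite and $|\langle Ku,v\rangle|\le a\|u\|_S\|v\|_S$ for all $u,v$.*

The two notions are linked by Asplund's theorem [2]: *for $N\ge3$, the map $x\mapsto Mx+q$ is $N$-cyclically monotone if and only if $M$ is $\tan(\pi/N)$-angle-bounded.*

Let $N(n)$ be the least $N\ge2$ with the following property: for every $N$-cyclically monotone affine $F$ on $\mathbb R^n$, every $A$ and $b$, and every PRPM sequence, all limit points of $\{x^k\}$ solve (1). It is not evident that such an $N$ exists, since no bound is placed on the condition number of $S$.

## 3. A potential for nonsymmetric operators

In this section $E$ is a Euclidean space of dimension $n$, with inner product $(\cdot,\cdot)$ and norm $|\cdot|$. We fix a skew operator $J$ of norm at most one, and put $H=I+aJ$ with $0\le a\le1$. Then $(Hx,x)=|x|^2$ and $|x|\le|Hx|\le2|x|$.

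For a subspace $W$ with orthogonal projection $P_W$, define
$$r_W(x)=|P_WHx|.$$
This function is 2-Lipschitz. It vanishes at exactly one point of $x+W$, which we call $Q_Wx$. The map $Q_W$ is a linear projection with kernel $W$. For $w=x-Q_Wx$ we have $|w|^2=(Hw,w)=(Hx,w)$, so
$$|x-Q_Wx|\le r_W(x)\le2|x|.\tag{4}$$

Unless $J=0$, the field $Jx$ is not a gradient. We look for a function whose gradient agrees with it along $W$ wherever $r_W$ vanishes. Below, $\partial$ denotes Clarke's generalized gradient. We use its gradient formula, mean value theorem and chain rule [4, Theorems 2.5.1, 2.3.7 and 2.3.10].

**Definition 3.1.** *Let $\mathcal S$ be a finite family of subspaces and $C\ge1$. A locally Lipschitz function $\Phi:E\to\mathbb R$ is an* $(\mathcal S,C)$-potential *if*
$$|P_W(p-Jx)|\le C\,r_W(x)\qquad\forall x\in E,\ p\in\partial\Phi(x),\ W\in\mathcal S.$$

By the gradient formula, it suffices to check this for $p=\nabla\Phi(x)$ at almost every $x$. The zero function is an $(\{E\},1)$-potential.

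Let $\mathcal W_1$ be a nonempty family of at most $L$ lines through the origin. We enlarge it recursively, fixing an orthonormal basis of each subspace as it appears. For $j<n-1$, let $\mathcal W_{j+1}$ consist of the spaces $V+\mathbb Rw$, where $V\in\mathcal W_j$ and $w\notin V$ is a basis vector of a member of $\mathcal W_1\cup\dots\cup\mathcal W_j$. Put $\mathcal W_n=\{E\}$.

The numbers $L_j=|\mathcal W_1|+\dots+|\mathcal W_j|$ satisfy $L_{j+1}\le2nL_j^2$. Therefore
$$2nL_j\le(2nL)^{2^{j-1}}.\tag{5}$$

We will insert these subspaces in order of decreasing dimension. In the next two lemmas, $j<n$ and $\mathcal S$ consists of all the members of $\mathcal W_{j+1},\dots,\mathcal W_n$ and some members of $\mathcal W_j$. Moreover, $W\in\mathcal W_j\setminus\mathcal S$, the function $\Phi$ is an $(\mathcal S,C)$-potential, and
$$\rho(x)=\min_{V\in\mathcal S}r_V(x).$$

**Lemma 3.2.** *For all $x$ and all $h\in\partial\Phi(x)-Jx$,*
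$$|P_Wh|\le C\big(r_W(x)+3\sqrt n\,\rho(x)\big).$$

*Proof.* Let $V\in\mathcal S$ attain $\rho=\rho(x)$, and let $w$ be a basis vector of $W$. We claim that
$$|(h,w)|\le C\big(|(Hx,w)|+3\rho\big).$$
This is clear if $w\in V$. Otherwise write $w=P_Vw+\theta v$, with $v$ a unit vector orthogonal to $V$ and $0<\theta\le1$. The space $V+\mathbb Rw$ belongs to $\mathcal S$, so $|(h,v)|\le C(\rho+|(Hx,v)|)$. We also have $\theta|(Hx,v)|\le|(Hx,w)|+\rho$ and $|(h,P_Vw)|\le C\rho$. These three inequalities give the claim. Now take the Euclidean norm over the basis of $W$. □

**Lemma 3.3.** *Let $\kappa=110\sqrt n$. There is an $(\mathcal S\cup\{W\},\kappa C)$-potential that equals $\Phi$ outside $U=\{x\mid r_W(x)<\rho(x)\}$.*

*Proof.* Write $Q=Q_W$ and define
$$\widetilde\Phi(x)=\Phi(Qx)+(JQx,x),\qquad\psi=\widetilde\Phi-\Phi.$$
Put $\chi=\min\{1,\,2-2r_W/\rho\}$ on $U$ and $\chi=0$ elsewhere. We show that $\Psi=\Phi+\chi\psi$ has the required properties.

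Fix $x\in U$, and write $z=Qx$, $w=x-z$, $\delta=r_W(x)$ and $\rho=\rho(x)$. By (4), $|w|\le\delta<\rho$. On the segment $[z,x]$ we thus have $r_W(\cdot)\le\delta$ and $\rho(\cdot)\le3\rho$. Lemma 3.2 gives
$$|P_Wh|\le10\sqrt n\,C\rho\qquad\text{for }h\in\partial\Phi(\xi)-J\xi,\ \xi\in[z,x].\tag{6}$$
On this segment $(J\xi,w)=(Jz,x)$. The mean value theorem therefore yields $|\psi(x)|\le10\sqrt n\,C\rho\delta$. Since $|\nabla\chi|\le8/\rho$ almost everywhere in $U$,
$$|\psi\nabla\chi|\le80\sqrt n\,C\delta.\tag{7}$$

It follows that $\chi\psi$ is continuous and vanishes where $\rho(\cdot)=0$, a finite union of proper subspaces. Off that union it is locally Lipschitz, with a gradient that is bounded on bounded sets. Hence $\Psi$ is locally Lipschitz on $E$.

If $\widetilde\Phi$ is differentiable at $x$, the chain rule provides $h\in\partial\Phi(z)-Jz$ such that, for all $v$,
$$(\nabla\widetilde\Phi(x)-Jx,v)=(h,Qv)+\big(J(v+Qv),w\big).\tag{8}$$
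For a unit vector $v\in W$ we have $Qv=0$, so (8) is at most $\delta$ in absolute value.

Now let $v$ be a unit vector in some $V\in\mathcal S$. Then $v-Qv\in W$, $|v-Qv|\le2$ and $r_V(z)\le3r_V(x)$. By (6), the absolute value of (8) is at most
$$Cr_V(z)+2|P_Wh|+4\delta\le27\sqrt n\,C\,r_V(x).$$

Almost everywhere in $U$,
$$\nabla\Psi=(1-\chi)\nabla\Phi+\chi\nabla\widetilde\Phi+\psi\nabla\chi.$$
With (7), this gives the constant $107\sqrt n\,C$ for each $V\in\mathcal S$. Almost everywhere outside $U$ we have $\nabla\Psi=\nabla\Phi$, and the constant is $C$.

It remains to consider $W$. Wherever $\chi<1$, inside or outside $U$, we have $\rho(x)\le2r_W(x)$. At such points Lemma 3.2 gives $|P_W(\nabla\Phi(x)-Jx)|\le7\sqrt n\,Cr_W(x)$. Together with (7) and (8), this gives the constant $87\sqrt n\,C$ for $W$. □

Applying Lemma 3.3 once per subspace would give a triply exponential constant. We avoid this by averaging over the order of insertion.

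**Theorem 3.4.** *Every nonempty family $\mathcal W_1$ of at most $L$ lines has a $(\mathcal W_1,C)$-potential with $C=(2nL)^{\kappa2^n}$.*

*Proof.* Fix $j<n$, let $\mathcal R=\mathcal W_{j+1}\cup\dots\cup\mathcal W_n$, and suppose that an $(\mathcal R,C_0)$-potential exists. We show by induction on $m$ that each $\mathcal T\subseteq\mathcal W_j$ with $m$ members has an $(\mathcal R\cup\mathcal T,C_m)$-potential $\Phi_{\mathcal T}$, where
$$C_m=(1+2\kappa/m)\,C_{m-1}.$$

For each $W\in\mathcal T$, apply Lemma 3.3 to insert $W$ into $\Phi_{\mathcal T\setminus\{W\}}$. Call the resulting function $\Psi_W$ and the corresponding set $U_W$. At a point of $U_W$, the value $r_W$ is strictly smaller than $r_V$ for every other $V\in\mathcal T$. Hence the sets $U_W$ are disjoint. Define
$$\Phi_{\mathcal T}=\frac1m\sum_{W\in\mathcal T}\Psi_W.$$

Fix $V\in\mathcal R\cup\mathcal T$. At almost every $x$, the gradient of $\Psi_W$ satisfies the inequality for $V$ with constant $C_{m-1}$, unless $W=V$ or $x\in U_W$. There are at most two such exceptions, and each has constant $\kappa C_{m-1}$. This completes the induction.

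Inserting all of $\mathcal W_j$ thus multiplies the constant by at most
$$\prod_{m\le L_j}(1+2\kappa/m)\le(3L_j)^{2\kappa}\le(2nL_j)^{2\kappa}.$$
Start from the zero function, take $j=n-1,\dots,1$, and use (5). □

## 4. Application to linearly constrained affine problems

We now take $F(x)=Mx+q$. Theorem 3.4 will give an isoperimetric inequality, which replaces the subgradient inequality used in [16].

### 4.1. The proximal method

A proximal step moves all coordinates at once. The following lemma resolves it along a fixed finite set of directions.

**Lemma 4.1.** *Let $u_1,\dots,u_n$ be a basis of $E$. There is a set $\mathcal V$ of at most $n2^{n-1}$ unit vectors with the following property. For every $\xi\in E$, the set $\mathcal V$ contains an orthonormal basis $v_1,\dots,v_n$ such that, for all $\Delta=\sum_i\Delta_iu_i$,*
$$\sum_j|(\xi,v_j)|\,|(\Delta,v_j)|\le2^n\sum_i|(\xi,u_i)|\,|\Delta_i|.$$

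*Proof.* Let $\mathcal V$ consist of the normalized components of each $u_i$ orthogonal to the span of a subset of the other basis vectors.

Given $v_1,\dots,v_{j-1}$, let $u_i^j$ be the component of $u_i$ orthogonal to them. Among the nonzero $u_i^j$, choose one that minimizes $|(\xi,u_i^j)|/|u_i^j|$, and normalize it to obtain $v_j$. Then, for every $i$,
$$|(\xi,v_j)|\,|(u_i,v_j)|\le|(\xi,v_j)|\,|u_i^j|\le|(\xi,u_i^j)|.$$
Since $u_i^{j+1}=u_i^j-(u_i,v_j)v_j$, it follows that $|(\xi,u_i^{j+1})|\le2|(\xi,u_i^j)|$. Hence $|(\xi,v_j)|\,|(u_i,v_j)|\le2^{j-1}|(\xi,u_i)|$. Multiply by $|\Delta_i|$ and sum over $i$ and $j$. □

**Proposition 4.2.** *Let $M$ be $a$-angle-bounded, with $0<a\le1$. For $k=0,\dots,m$, suppose that $Ax^k=b$ and $\gamma^k=Mx^k+q-A'y^k$. Put $x^{m+1}=x^0$. Then*
$$\Big|\sum_{k=1}^{m+1}\langle Kx^k,\Delta^k\rangle\Big|\le a\Gamma_n\Big(\sum_{k=1}^m\sum_{i=1}^n|\gamma_i^k\Delta_i^k|+|\langle\gamma^0,\Delta^{m+1}\rangle|+\sum_{k=1}^{m+1}\|\Delta^k\|_S^2\Big),\tag{9}$$
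*where $\Gamma_n=2^{\,n+330\,n^{3/2}2^n}$.*

*Proof.* Suppose first that $S$ is positive definite and that there are no equality constraints. The polygon is closed, so after a translation we may assume that $q=0$.

Let $E$ be $\mathbb R^n$ with $(u,v)=\langle Su,v\rangle$. Put $J=a^{-1}S^{-1}K$, so that $H=S^{-1}M$. If $u_1,\dots,u_n$ is the standard basis, then $\gamma_i^k=(Hx^k,u_i)$.

Apply Theorem 3.4 to the lines spanned by the vectors of $\mathcal V$ and, if it is nonzero, by $\Delta^{m+1}$. We may take $L=n2^n$. Since $2nL\le2^{3n}$, we obtain a potential $\Phi$ with constant $C=2^{-n}\Gamma_n$.

By the mean value theorem and the skewness of $J$,
$$\Phi(x^k)-\Phi(x^{k-1})-(Jx^k,\Delta^k)=(p-Jz,\Delta^k)$$
for some $z\in[x^{k-1},x^k]$ and $p\in\partial\Phi(z)$. For $k\le m$, expand $\Delta^k$ in the basis that Lemma 4.1 associates with $\xi=Hx^k$. As $|Hz-Hx^k|\le2|\Delta^k|$, we get
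$$|(p-Jz,\Delta^k)|\le C\sum_j|(Hz,v_j)|\,|(\Delta^k,v_j)|\le C\Big(2^n\sum_i|\gamma_i^k\Delta_i^k|+2|\Delta^k|^2\Big).$$
For $k=m+1$ we have directly
$$|(p-Jz,\Delta^k)|\le C|(Hz,\Delta^k)|\le C\big(|\langle\gamma^0,\Delta^k\rangle|+|\Delta^k|^2\big).$$
Summing over $k$ cancels the values of $\Phi$ and gives (9).

In the general case, choose $w^k$ with $A'Aw^k=-A'y^k$, and put
$$M_\epsilon=M+\epsilon I+\epsilon^{-1}A'A,\qquad q_\epsilon=q-\epsilon^{-1}A'b,\qquad x_\epsilon^k=x^k+\epsilon w^k.$$
The matrix $M_\epsilon$ is positive definite and $a$-angle-bounded, and its skew part is $K$. As $\epsilon\downarrow0$, we have $M_\epsilon x^k_\epsilon+q_\epsilon\to\gamma^k$ and $\|\Delta_\epsilon^k\|_{S_\epsilon}\to\|\Delta^k\|_S$. So (9) follows from the first case. □

**Lemma 4.3.** *In the setting of Proposition 4.2, suppose that $M$ is $\nu_n$-cyclically monotone and that $\gamma_i^k\Delta_i^k\le0$ for all $i$ and $1\le k\le m$. Then*
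$$\sum_{k=1}^m\Big(\sum_i|\gamma_i^k\Delta_i^k|+\tfrac12\|\Delta^k\|_S^2\Big)+\tfrac12\|x^m-x^0\|_S^2\le2\langle\gamma^0,x^0-x^m\rangle.\tag{10}$$

*Proof.* By Asplund's theorem we may take $a=\tan(\pi/\nu_n)\le4/\nu_n$, so that $a\Gamma_n\le1/8$. Let $X$ be the left side of (10), let $G=\langle\gamma^0,x^0-x^m\rangle$, and put $\gamma^{m+1}=\gamma^0$. The polygon is closed and $A\Delta^k=0$, so
$$\sum_{k=1}^{m+1}\langle\gamma^k,\Delta^k\rangle=\frac12\sum_{k=1}^{m+1}\|\Delta^k\|_S^2+\sum_{k=1}^{m+1}\langle Kx^k,\Delta^k\rangle.$$
By the sign condition, the last sum equals $G-X$. Hence (9) gives $|G-X|\le\frac14(X+|G|)$. It follows that $G\ge0$ and $X\le\frac53G$. □

We can now extend [16, Theorem 4.4] to affine problems that have no objective function.

**Theorem 4.4.** *Let $F(x)=Mx+q$ be $\nu_n$-cyclically monotone, and let $\{x^k\}$ be computed by the PRPM. Then Assumption 2.2 holds and every limit point of $\{x^k\}$ solves (1). If the solution set is nonempty and bounded, then $\{x^k\}$ is bounded and its distance to that set tends to zero.*

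*Proof.* By (3), we may apply Lemma 4.3 to $x^1,\dots,x^m$. If $\{x^k\}$ has a limit point, the right side of (10) is bounded along a subsequence. Then $\sum_k\sum_i|\gamma_i^k\Delta_i^k|<\infty$, and Lemma 2.3 applies. If there is no limit point, the first two assertions are vacuous.

Suppose that $\{x^k\}$ is unbounded. Along a subsequence, $\|x^m\|_2\to\infty$ and $x^m/\|x^m\|_2\to r$, where $r\ge0$, $r\ne0$ and $Ar=0$. Inequality (10) gives
$$\|x^m-x^1\|_S^2\le4\langle\gamma^1,x^1-x^m\rangle.$$
Hence $Sr=0$ and $\langle\gamma^1,r\rangle\le0$. Angle-boundedness gives $Kr=0$. Thus $Mr=M'r=0$ and $\langle q,r\rangle\le0$.

If $x^*$ solves (1), then for all $t\ge0$ and $z\in\mathcal F$,
$$\langle F(x^*+tr),z-x^*-tr\rangle\ge-t\langle q,r\rangle\ge0.$$
So the solution set is either empty or unbounded. □

### 4.2. The Gauss–Seidel method

Let $M$ be positive definite. The Gauss–Seidel step with index $i$ for the system $Mx=0$ is
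$$G_ix=x-\frac{(Mx)_i}{M_{ii}}\,u_i,$$
where $u_i$ is the $i$-th standard basis vector. A nonzero right-hand side only translates the iterates. The proof below ends with the usual limit point argument for products of projections; compare [1].

**Corollary 4.5.** *Let $M$ be positive definite and $\nu_n$-cyclically monotone. If every index occurs infinitely often in $\{i_k\}$, then $x^k=G_{i_k}x^{k-1}$ converges to zero.*

*Proof.* We have $(Mx^k)_i\Delta_i^k=0$ for all $i$ and $k\ge1$. Also, $|\langle Mx,v\rangle|\le2\|x\|_S\|v\|_S$. Hence (10) gives $\|x^m\|_S\le9\|x^l\|_S$ for $m\ge l$, and $\Delta^k\to0$.

Let $\bar x$ be a limit point and $\mathcal I=\{i\mid(M\bar x)_i=0\}$. All lengths below are measured by $\|\cdot\|_S$. Choose $\epsilon>0$ such that every step with index outside $\mathcal I$, taken within $9\epsilon$ of $\bar x$, is longer than $\epsilon$. Choose $l$ such that $x^l$ is within $\epsilon$ of $\bar x$ and all later steps are shorter than $\epsilon$.

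As long as only indices in $\mathcal I$ are used, $x^k-\bar x$ is itself a Gauss–Seidel sequence, so $x^k$ stays within $9\epsilon$ of $\bar x$. Thus no other index is ever used after step $l$. Consequently $\mathcal I$ contains all indices and $\bar x=0$. □

## 5. Lower bounds on the order

Both of our examples rest on the following observation.

**Lemma 5.1.** *Let $\{z^k\}$ be a periodic sequence such that*
$$F_0(z^k)=\Theta^k(z^{k-1}-z^k)\ne0\qquad\forall k,$$
*where the $\Theta^k$ are positive diagonal matrices. Fix any rescaled distances and any $\underline\alpha>0$. There are $c\in\mathbb R^n$ and $\sigma>0$ such that $x^k=z^k+c$ is a PRPM sequence for the complementarity problem with $F(x)=\sigma F_0(x-c)$. It can be obtained with exact steps and periodic stepsizes, and also with inexact steps and all stepsizes equal to $\underline\alpha$. No $x^k$ is a solution, and Assumption 2.2 fails.*

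*Proof.* Choose $c$ so that all $x^k$ are positive. The numbers $F_i(x^k)$ and $-d_i'(x_i^k,x_i^{k-1})$ have the same sign and vanish together. When they are nonzero, let $\alpha_i^k=-d_i'(x_i^k,x_i^{k-1})/F_i(x^k)$. Otherwise let $\alpha_i^k=\underline\alpha$.

For small $\sigma$ these finitely many values are at least $\underline\alpha$, and the steps are exact. Lowering every stepsize to $\underline\alpha$ preserves (2).

A positive solution must be a zero of $F$, so no $x^k$ is a solution. Finally, Assumption 2.2 fails when $\mathcal K$ is a residue class modulo the period. □

### 5.1. Affine operators

It is convenient to work with bilinear forms $B(x,w)=\langle Mx,w\rangle$, with $M$ positive definite. As before, $Q_Wx$ is the point $z\in x+W$ such that $B(z,w)=0$ for all $w\in W$. We write $Q_u$ when $W=\mathbb Ru$.

For a finite set $\mathcal U$ of nonzero vectors, call the pair $(B,\mathcal U)$ *unstable* if some finite product $G$ of maps $Q_u$, $u\in\mathcal U$, has $\det(I-G)<0$. Such a product has a real eigenvalue greater than one.

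In the plane, many directions make a small angle bound unstable.

**Lemma 5.2.** *Let $p,v$ be a basis of a plane, $\ell\ge2$, and $\mathcal U=\{p+jv\mid0\le j<\ell\}$. If $a>(\ell-1)^{-1/2}$, there is a positive definite $a$-angle-bounded form $B$ such that $(B,\mathcal U)$ is unstable.*

*Proof.* Identify the plane with $\mathbb C$ so that
$$p+jv=1+\mathrm i\,\frac{2j-(\ell-1)}{\sqrt{\ell-1}},$$
and put $B(x,w)=\operatorname{Re}\big((1-\mathrm ia)x\bar w\big)$. The lines spanned by $\mathcal U$ cut the plane into $2\ell$ sectors. Each sector has an angle $\theta$ with $\tan(\theta/2)\le(\ell-1)^{-1/2}<a$, and therefore
$$\cos\theta+a\sin\theta>1.$$

Let $u$ and $u'=e^{\mathrm i\theta}u$ be the unit vectors bounding a sector. If $B(x,u)=0$, then $(1-\mathrm ia)x=\mathrm iru$ with $r$ real. A direct computation gives
$$(1-\mathrm ia)Q_{u'}x=\mathrm ir(\cos\theta+a\sin\theta)\,u'.$$
So the product of the $2\ell$ projections of a full turn has rank one and an eigenvalue $\lambda>1$. Its value of $\det(I-G)$ is $1-\lambda<0$. □

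With one extra dimension, we can simulate directions that are combinations of two available ones.

**Lemma 5.3.** *Let $E=\mathbb Rp\oplus E'$, $p\in\mathcal U\subset E$ and $\mathcal U'\subset E'$. Suppose that each vector of $\mathcal U'$ is a linear combination of two vectors of $\mathcal U$, not both in $E'$. Let $B'$ be a positive definite $a$-angle-bounded form on $E'$, with $a<1$, such that $(B',\mathcal U')$ is unstable. Define*
$$B(sp+z,\,tp+w)=\Lambda st+B'(z,w),\qquad z,w\in E'.$$
*Then $B$ is positive definite and $a$-angle-bounded for $\Lambda>0$, and $(B,\mathcal U)$ is unstable for large $\Lambda$.*

*Proof.* The first assertion is clear. Let $u'\in\mathcal U'$, and let $W$ be the plane spanned by the corresponding vectors $w_1,w_2\in\mathcal U$.

We first show that, for fixed $\Lambda$,
$$(Q_{w_1}Q_{w_2})^k\to Q_W.\tag{11}$$
Normalize so that $B(w_1,w_1)=B(w_2,w_2)=1$. Write $B(w_1,w_2)=\mu+\eta$ and $B(w_2,w_1)=\mu-\eta$. Then $|\mu|<1$ and $|\eta|\le a<1$. The product $Q_{w_1}Q_{w_2}$ fixes the range of $Q_W$ pointwise and preserves $W$. On $W$ it has rank at most one and trace $\mu^2-\eta^2\in(-1,1)$. This proves (11).

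Next, write $W=\operatorname{span}\{p+c,u'\}$ with $c\in E'$. For $z\in E'$ we have $Q_Wz=z-s(p+c)-tu'$, where
$$B'(z-sc-tu',u')=0,\qquad s=\Lambda^{-1}B'(z-sc-tu',c).$$
The limiting system as $\Lambda\to\infty$ is nonsingular. Hence $s\to0$ and $Q_Wz\to Q'_{u'}z$, where $Q'$ refers to $B'$. Since also $Q_W(p+c)=0$, the map $Q_W$ converges on all of $E$.

Take a product $G'$ that witnesses the instability of $(B',\mathcal U')$. Replace each factor by the corresponding $Q_W$, and multiply on the right by $Q_p$, which is the projection $sp+z\mapsto z$. As $\Lambda\to\infty$, the result tends to $G'Q_p$, and
$$\det(I-G'Q_p)=\det(I_{E'}-G')<0.$$
Fix a large $\Lambda$, and then use (11) to approximate each $Q_W$. □

We now arrange for each elimination to square the number of directions.

**Proposition 5.4.** *For $n\ge4$ there is a positive definite, $2^{2^{n-4}}$-cyclically monotone $n\times n$ matrix $M$ such that some product $G$ of its Gauss–Seidel steps has $\det(I-G)<0$.*

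*Proof.* Let $v,p_1^1,\dots,p_{n-1}^1$ be a basis of $\mathbb R^n$. Then
$$\mathcal U_1=\{p_1^1+v,\ p_1^1,\ p_2^1,\dots,p_{n-1}^1\}$$
is also a basis. Put $\ell_2=2$ and $p_i^2=p_i^1+p_1^1$ for $i\ge2$. For $t\ge2$ define
$$\mathcal U_t=\{p_i^t+jv\mid t\le i\le n-1,\ 0\le j<\ell_t\},$$
$$p_i^{t+1}=p_i^t+\ell_t\,p_t^t\quad(i>t),\qquad\ell_{t+1}=\ell_t^2.$$

The spaces $E_t=\operatorname{span}\mathcal U_t$ satisfy $E_t=\mathbb Rp_t^t\oplus E_{t+1}$ for $1\le t\le n-2$. Each pair $(\mathcal U_t,\mathcal U_{t+1})$ meets the hypothesis of Lemma 5.3. Indeed, $p_i^2+jv=p_i^1+(p_1^1+jv)$ for $j=0,1$, and for $t\ge2$ and $0\le j,j'<\ell_t$,
$$p_i^{t+1}+(j+\ell_tj')v=(p_i^t+jv)+\ell_t(p_t^t+j'v).$$

The last set, $\mathcal U_{n-1}$, is as in Lemma 5.2 with $\ell=2^{2^{n-3}}=N^2$, where $N=2^{2^{n-4}}$. Take $a=3/(2N)$, so that $(\ell-1)^{-1/2}<a<1$. Apply Lemma 5.2, and then Lemma 5.3 for $t=n-2,\dots,1$.

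Let $M$ be the matrix of the resulting form in the basis $\mathcal U_1$. In these coordinates the maps $Q_u$, $u\in\mathcal U_1$, are the Gauss–Seidel steps. If $N\ge3$, then $a<\tan(\pi/N)$ and Asplund's theorem applies. If $N=2$, only monotonicity is asserted. □

This product contains every index, since otherwise it would preserve a coordinate and have the eigenvalue one. Repeating it gives a divergent Gauss–Seidel iteration from a suitable starting point. Thus the order in Corollary 4.5 must be doubly exponential. The same is true for the PRPM.

**Theorem 5.5.** *Let $n\ge4$. For any rescaled distances and any $\underline\alpha>0$, there is a strongly monotone, $2^{2^{n-4}}$-cyclically monotone linear complementarity problem in $\mathbb R^n$ with a periodic PRPM sequence that contains no solution. Consequently $2^{2^{n-4}}<N(n)\le\nu_n$, and*
$$n-4<\log_2\log_2N(n)\le n+\tfrac32\log_2n+9.$$

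*Proof.* Take $M$ from Proposition 5.4. For a positive diagonal matrix $D$, put $R_D=(I+DM)^{-1}$. If $D_{ii}\to\infty$ and the other entries tend to zero, then $R_D\to G_i$. Hence there are positive diagonal matrices $D^1,\dots,D^m$ such that
$$\varphi(t)=\det\big(I-R_{tD^m}\cdots R_{tD^1}\big)$$
is negative at $t=1$. As $t\to\infty$, each factor tends to zero and $\varphi(t)\to1$. So $\varphi(t)=0$ for some $t>1$, and the corresponding product has a fixed point $z^0\ne0$.

Extend $\{D^k\}$ periodically, and put $z^k=R_{tD^k}z^{k-1}$. This sequence is periodic, it never vanishes, and
$$Mz^k=(tD^k)^{-1}(z^{k-1}-z^k).$$
Lemma 5.1 gives the example and the lower bound. The upper bound is Theorem 4.4. □

### 5.2. Nonlinear operators

Our affine example has doubly exponentially many directions available. A nonlinear operator can have arbitrarily many in a fixed dimension.

**Theorem 5.6.** *Let $n\ge4$ and $N\ge3$. For any rescaled distances and any $\underline\alpha>0$, there is a $C^\infty$, Lipschitz, strongly monotone and $N$-cyclically monotone operator on $\mathbb R^n$ whose complementarity problem has a periodic PRPM sequence that contains no solution.*

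*Proof.* It suffices to verify the hypothesis of Lemma 5.1 for $n=4$. In any additional coordinates we let $F_0$ be the identity and $z^k$ be zero.

Identify $\mathbb R^4$ with $\mathbb C^2$, and let $M$ be multiplication by $1-\mathrm ia$, where $a=\tan(\pi/N)$. Take an integer $m>N$, and put $\theta=2\pi/m$ and $\zeta=e^{\mathrm i\theta}$. With indices modulo $2m$, define
$$\bar z^{2j}=(\zeta^j,\zeta^j),\quad g^{2j}=(\zeta^j,0),\qquad\bar z^{2j+1}=(\zeta^{j+1},\zeta^j),\quad g^{2j+1}=(0,\zeta^j).$$
In the step from $\bar z^{k-1}$ to $\bar z^k$, one complex coordinate turns through $\theta$. The other one rests, and it is the one that supports $g^k$.

We have $\langle g^k,\bar z^l-\bar z^k\rangle\le0$, with equality only for $l\in\{k-1,k\}$. Moreover,
$$\langle M\bar z^k,\bar z^{k-1}-\bar z^k\rangle=\cos\theta-1+a\sin\theta>0,$$
because $\tan(\theta/2)<a$. Hence we can fix a small $\epsilon>0$ such that
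$$\langle g^k-\epsilon M\bar z^k,\ \bar z^l-\bar z^k\rangle<0\qquad\forall l\ne k.\tag{12}$$

For $\tau>0$ put $z^k=\bar z^k-\tau g^k$. Let $\Theta^k$ multiply the resting coordinate of step $k$ by $1/\tau$ and the turning coordinate by $\tau$. Define
$$\gamma^k=\Theta^k(z^{k-1}-z^k),\qquad s^k=\gamma^k-\epsilon Mz^k.$$
In the resting coordinate, $z^{k-1}-z^k$ agrees with $\tau g^k$. So $\gamma^k\to g^k$ as $\tau\downarrow0$. By (12), for small $\tau$ we have $\gamma^k\ne0$ and $\langle s^k,z^l-z^k\rangle<0$ for all $l\ne k$.

The convex Lipschitz function
$$h(x)=\max_k\,\langle s^k,x-z^k\rangle$$
is therefore affine near each $z^k$, with gradient $s^k$. Convolving it with a smooth probability density of sufficiently small support gives a $C^\infty$ convex function $\tilde h$. Its gradient is Lipschitz, and $\nabla\tilde h(z^k)=s^k$.

The operator $F_0=\nabla\tilde h+\epsilon M$ is strongly monotone. It is $N$-cyclically monotone because both of its terms are. Finally, $F_0(z^k)=\gamma^k$, as required. □

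The examples of this section use either unequal stepsizes or the error allowed by (2). They do not address exact steps with one constant stepsize. We also leave open whether a finite order suffices for nonlinear operators in dimensions two and three, and whether the logarithmic term in Theorem 5.5 can be removed.
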